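\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathcal{E}_{\mathrm{samp}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sh}{\mathsf{S}}

\title[Gradient descent with $k$-wise independent sequences]{Gradient Descent in Hilbert Spaces under Stationary $k$-wise Independent Sequences:\\ A Doubly Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much independence stochastic gradient descent needs on strongly convex quadratic losses in Hilbert spaces. For $k$-wise independent samples, all two-point $\phi$- and $\beta$-mixing coefficients vanish. Nevertheless, at the standard constant step size, the worst mean square error exceeds the i.i.d.\ error by a power of the condition number $Q$, with an exponent between $\frac13 2^{-\lfloor k/2\rfloor}$ and $2^{-\lfloor k/2\rfloor}$. Hence $(2+o(1))\log_2\log Q$-wise independence is necessary and sufficient for the i.i.d.\ bound. For step sizes of order $t^{-\theta}$, the threshold is $2\log_2(1/\theta)+O(1)$. As an application, a bound of Roy and Saminger-Platz for Markov chains extends to all stationary sequences when $\theta>3/5$, and does not extend when $\theta<3/5$.
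\end{abstract}
\maketitle

\section{Introduction}
Let $(z_t)_{t\in\mathbb N}$ be a strictly stationary sequence, and let each sample $z$ determine a quadratic loss $V_z$ on a Hilbert space $W$, with Hessian between $\kappa I$ and $\eta I$. Write $\alpha=\kappa/\eta$ for the inverse condition number. For $\theta\in[0,1)$, the iteration
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\gamma_t\nabla V_{z_t}(w_t),\qquad \gamma_t=\frac{1}{\eta t^\theta},
\end{equation}
approximates the minimizer $w^\star$ of the mean loss. Suppose that the gradients at $w^\star$ are bounded by $\sigma$. For a Markov chain with $\beta_i\le Dr^i$ and for $\theta\in(\frac12,1)$, Roy and Saminger-Platz \cite[Theorems 3.5 and 4.2]{RS} state that, with probability at least $1-\delta$, the sampling error satisfies
\begin{equation}\label{eq:RS}
\Es^2(t)\le \frac{C_\theta\sigma^2}{\delta\eta^2}\,\alpha^{-\theta/(1-\theta)}\,t^{-\theta}\Big(1+\frac{4Dr}{1-r}\Big).
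\end{equation}
At $D=0$ this is the i.i.d.\ bound of Smale and Yao \cite{SY}. Both the coefficients and the argument in \cite{RS} involve only two samples at a time, which suggests that the Markov property might be dispensable. We ask how far bounds of this kind can be extended. How many samples at a time must be independent for \eqref{eq:sgd} to perform as it does on i.i.d.\ data?

Our findings are as follows. Let $\LL_k$ be the worst mean square sampling error under $k$-wise independence, divided by its i.i.d.\ order $\sigma^2\eta^{-2}\alpha^{-1}t^{-\theta}$. For $\theta=0$ and large $t$, we prove that
\[
c_k\,\alpha^{-\varepsilon_k/3}\le \LL_k\le C\alpha^{-\varepsilon_k},\qquad \varepsilon_k=2^{-\lfloor k/2\rfloor}.
\]
Thus no fixed degree of independence gives the i.i.d.\ bound, but the degree needed is only $(2+o(1))\log_2\log(1/\alpha)$. For $k=2,3$, the exact order of $\LL_k$ is $\alpha^{-1/2}$.

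For decreasing step sizes, the least sufficient degree is within $6$ of $2\log_2(1/\theta)$, and it equals $4$ for $\theta\ge\frac13$. Up to the value of $C_\theta$, the bound \eqref{eq:RS} holds without the Markov property when $\theta>\frac35$. For $\theta<\frac35$ it fails without that property, even if $D=0$.

Much of the work on dependent gradients measures dependence by a mixing time. Nagaraj \emph{et al.}\ \cite{Nag} and Sarkar \emph{et al.}\ \cite{Sar} proved lower bounds that are linear in the mixing time, and Mou \emph{et al.}\ \cite{Mou} obtained instance-optimal bounds for linear stochastic approximation. Shen \emph{et al.}\ \cite{Shen} recovered i.i.d.\ rates under martingale conditions, which involve the entire past. The closest upper bound we know is due to Even \cite[Theorem 3 and Corollary 1]{Even}. His inequality applies to an arbitrary sample sequence and, with a tuned step size, loses a full factor $1/\alpha$, up to logarithms.

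Limited independence has been studied for sums, which correspond here to a constant Hessian. Benjamini \emph{et al.}\ \cite{BKR} constructed anomalous random walks with $k$-wise independent steps. Narayanan \cite{Nar} showed that Kolmogorov's maximal inequality holds under four-wise independence and can fail under three-wise independence. The mean square of a sum, however, is already determined by pairs. The losses found here come from the randomness of the Hessians.

Our upper bound modifies the perturbation expansion of Aguech \emph{et al.}\ \cite{AMP} by damping the mean Hessian at doubly exponentially growing scales. Our lower bound hides a moving comb-shaped graph in a random graph lift, in the sense of Amit and Linial \cite{AL}, so that no $k$ samples reveal it. The halving of exponents along an iterated comb is classical for the simple random walk \cite{WH,CR}; we prove the version needed here.

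Section~\ref{sec:dep} recalls the measures of dependence, and Section~\ref{sec:up} proves the upper bound. Section~\ref{sec:con} constructs the sequences used for the lower bounds of Section~\ref{sec:low}. Section~\ref{sec:rates} derives the thresholds, and Appendix~\ref{app} contains two auxiliary lemmas. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{The measures of dependence (Limited independence)}\label{sec:dep}
Let $(z_t)$ be strictly stationary with marginal law $\rho$ on $Z$. Its two-point $\beta$-mixing coefficients are
\[
\beta_i=\beta(\sigma(z_1),\sigma(z_{1+i}))=d_{\mathrm{TV}}\big(\mathrm{Law}(z_1,z_{1+i}),\rho\otimes\rho\big).
\]
The coefficients $\phi_i$ are formed from the same two $\sigma$-fields. For Markov chains, these agree with the usual coefficients between past and future \cite{Bra}.

\begin{definition}
Let $k\ge2$. A sequence is \emph{$k$-wise independent} if any family of at most $k$ of its terms is independent.
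\end{definition}

Such a sequence has $\beta_i=\phi_i=0$ for all $i\ge1$.

\subsection{Example}
Let $z_1,\dots,z_k$ be independent and uniform on $\mathbb R/\mathbb Z$, and continue the sequence so that its $k$th differences vanish. The result is a stationary Markov chain of order $k$. It is $k$-wise independent, because any $k$ terms are the image of $(z_1,\dots,z_k)$ under a nonsingular integer matrix. This is the analogue on the circle of Joffe's construction \cite{Jof}.

\section{Gradient descent under $k$-wise independent sequences}\label{sec:up}
Let $W$ be real and separable. Write $\nabla V_z(w)=A(z)w+B(z)$, where $A(z)$ is self-adjoint and $A,B$ are strongly measurable. The vectors $Y_s=\nabla V_{z_s}(w^\star)$ have mean zero. We use the assumptions of \cite{RS}.

\begin{assumption}\label{A1}
For all $z$, we have $\|\nabla V_z(w^\star)\|\le\sigma$, where $\sigma>0$.
\end{assumption}

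\begin{assumption}\label{A2}
For all $z$, we have $\kappa I\le A(z)\le\eta I$. Decreasing $\kappa$ if necessary, we take $\alpha=\kappa/\eta\in(0,\frac12]$.
\end{assumption}

By rescaling the losses and the variable $w$, we assume from now on that $\eta=\sigma=1$. The \emph{sampling error} $\Es(t)$ is the value of $\|w_t-w^\star\|$ when $w_1=w^\star$. Another starting point adds at most $\prod_{s<t}(1-\alpha\gamma_s)\|w_1-w^\star\|$, whatever the samples are. Fix $t$ and put
\[
a_s=\frac{\gamma_s(A(z_s)-\alpha I)}{1-\alpha\gamma_s},\qquad c_s=\gamma_s\prod_{l=s+1}^t(1-\alpha\gamma_l).
\]
Then $0\le a_s\le\gamma_sI$ and $I-\gamma_sA(z_s)=(1-\alpha\gamma_s)(I-a_s)$. Consequently,
\begin{equation}\label{eq:rep}
\Es(t+1)=\Big\|\sum_{s=1}^t(I-a_t)\cdots(I-a_{s+1})\,c_sY_s\Big\|.
\end{equation}
We define
\[
\LL_k=\alpha t^\theta\sup\E\big[\Es^2(t+1)\big],\qquad
\LL_k^-=\alpha t^\theta\sup\big(\E[\Es(t+1)]\big)^2\le\LL_k.
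\]
The suprema run over all spaces $W$, all strictly stationary $k$-wise independent sequences, and all losses satisfying Assumptions~\ref{A1} and~\ref{A2}. Both quantities depend on $(\theta,\alpha,t)$.

Two propositions prepare the upper bound. In both, $n\in\mathbb N$ and $h\in(0,1]$ are arbitrary, $a_1,\dots,a_n$ are random self-adjoint operators with $0\le a_s\le hI$, and $\xi_1,\dots,\xi_n$ are bounded random vectors. Let $\Phi(\xi)=x_{n+1}$, where $x_1=0$ and $x_{s+1}=(I-a_s)x_s+\xi_s$. We write $\|x\|_2=(\E\|x\|^2)^{1/2}$. For $0\le a\le I$,
\[
\langle(I-a)x,x\rangle+\langle au,u\rangle-\|(I-a)x+au\|^2=\langle a(I-a)(x-u),x-u\rangle\ge0.
\]
By induction, every sequence $au=(a_su_s)_{s\le n}$ therefore satisfies
\begin{equation}\label{eq:path}
\|\Phi(au)\|^2\le\sum_{s=1}^n\langle a_su_s,u_s\rangle.
\end{equation}

\begin{proposition}\label{prop:two}
Suppose that $\E\|\sum_s\omega_s\xi_s\|^2\le\sum_s\omega_s^2v_s$ for all real $\omega_1,\dots,\omega_n$, and let $\Sigma=\sum_sv_s$. Then
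\[
\|\Phi(\xi)\|_2\le\big(1+2(nh)^{1/4}\big)\sqrt\Sigma.
\]
\end{proposition}

\begin{proof}
Let $\lambda=\sqrt{h/n}$, $u_1=0$ and $u_{s+1}=(1-\lambda)u_s+\xi_s$. The hypothesis gives $\E\|u_{n+1}\|^2\le\Sigma$ and $\sum_{s\le n}\E\|u_s\|^2\le\Sigma/\lambda$. Comparing the two recursions, we obtain
\[
\Phi(\xi)=u_{n+1}-\Phi(au)+\lambda\Phi(u).
\]
By \eqref{eq:path}, $\|\Phi(au)\|_2^2\le h\Sigma/\lambda$. Since $\|\Phi(u)\|\le\sum_{s\le n}\|u_s\|$, we also have $\lambda^2\|\Phi(u)\|_2^2\le\lambda n\Sigma$. Both bounds equal $\sqrt{nh}\,\Sigma$.
\end{proof}

\begin{proposition}\label{prop:k}
Let $j\ge1$. Suppose that the pairs $(a_s,\xi_s)$ are $2j$-wise independent and that $\E\xi_s=0$. Put $\Sigma=\sum_s\E\|\xi_s\|^2$ and $L=\max\{1,h(n/h)^{2^{-j}}\}$. Then
\[
\|\Phi(\xi)\|_2\le11\sqrt{L\Sigma}.
\]
\end{proposition}

\begin{proof}
Let $\bar a_s=\E a_s$, $y_i=(h/L)^{2^{i-1}}$ and $m_i=4h/y_i\ge1$. Starting from $\xi^{(1)}=\xi$, define for $1\le i<j$
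\[
u^{(i)}_1=0,\qquad u^{(i)}_{s+1}=\Big(I-\frac{\bar a_s}{m_i}\Big)u^{(i)}_s+\xi^{(i)}_s,\qquad
\xi^{(i+1)}_s=-\frac{a_s-\bar a_s}{m_i}\,u^{(i)}_s.
\]
Comparing recursions again gives
\begin{equation}\label{eq:exp}
\Phi(\xi^{(i)})=u^{(i)}_{n+1}-(1-m_i^{-1})\Phi(au^{(i)})+\Phi(\xi^{(i+1)}).
\end{equation}

Both $u^{(i)}_s$ and $\xi_s^{(i)}$ are finite sums of terms that each depend on at most $i$ of the pairs. Hence every expectation in this paragraph is a sum of expectations involving at most $2j$ pairs, and may be computed as if all pairs were independent. In that case each $\xi^{(i)}$ is a martingale difference sequence, and $u_s^{(i)}$ is independent of $a_s$. Thus the vectors $\xi_s^{(j)}$ are orthogonal in $L^2$, and for $i<j$,
\begin{align*}
\E\|u^{(i)}_{s+1}\|^2&\le\E\|u^{(i)}_s\|^2-m_i^{-1}\E\langle a_su^{(i)}_s,u^{(i)}_s\rangle+\E\|\xi^{(i)}_s\|^2,\\
\E\|\xi^{(i+1)}_s\|^2&\le hm_i^{-2}\,\E\langle a_su^{(i)}_s,u^{(i)}_s\rangle.
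\end{align*}

Write $\Sigma_i=\sum_s\E\|\xi_s^{(i)}\|^2$. Summing over $s$ and using \eqref{eq:path}, we find
\[
\|u^{(i)}_{n+1}\|_2^2\le\Sigma_i,\qquad\|\Phi(au^{(i)})\|_2^2\le m_i\Sigma_i,\qquad\Sigma_{i+1}\le\frac{y_i}{4}\Sigma_i.
\]
Since $y_{i+1}=y_i^2$, induction gives $\Sigma_i\le4^{1-i}Ly_i\Sigma/h$, and hence $m_i\Sigma_i\le4^{2-i}L\Sigma$. Moreover, $y_j\le\sqrt{h/n}$, so $\sqrt{nh}\,\Sigma_j\le L\Sigma$. Also $\Sigma_j\le\Sigma$. We now iterate \eqref{eq:exp} and apply Proposition~\ref{prop:two} to $\xi^{(j)}$:
\[
\|\Phi(\xi)\|_2\le2\sum_{i<j}\sqrt{m_i\Sigma_i}+3\sqrt{L\Sigma}\le11\sqrt{L\Sigma}.\qedhere
\]
\end{proof}

For the rest of the main text, we set
\[
h=t^{-\theta},\qquad n=\lfloor t^\theta/\alpha\rfloor,\qquad H=t^{2\theta}/\alpha,\qquad\varepsilon_k=2^{-\lfloor k/2\rfloor}.
\]
Then $\frac12\le\alpha hn\le1$ and $H/2\le n/h\le H$. We say that $t$ is past the initial phase if
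\begin{equation}\label{eq:burn}
t\ge2\quad\text{and}\quad\alpha t^{1-\theta}\ge3\log t.
\end{equation}
This condition implies $n\le t/2$.

\begin{theorem}\label{thm:up}
Let $\theta\in[0,1)$ and $k\ge2$. Under \eqref{eq:burn},
\[
\LL_k\le C\big(1+t^{-\theta}H^{\varepsilon_k}\big).
\]
\end{theorem}

\begin{proof}
We have $c_s\le\gamma_se^{-\alpha h(t-s)}$. The terms of \eqref{eq:rep} with $s\le t/2$ therefore contribute at most $te^{-\alpha t^{1-\theta}/2}\le t^{-1/2}\le\sqrt{h/\alpha}$.

Divide the remaining indices into intervals of length $n$, numbered $\ell=0,1,\dots$ backwards from $t$; the last may be shorter. On interval $\ell$,
\begin{equation}\label{eq:epoch}
a_s\le\min\{1,2h\}I,\qquad\sum_sc_s^2\le4nh^2e^{-\ell}\le4(h/\alpha)e^{-\ell}.
\end{equation}
Apply Proposition~\ref{prop:k} on this interval with $\xi_s=c_sY_s$ and $j=\lfloor k/2\rfloor$. The later factors $I-a_s$ are contractions, so its contribution to \eqref{eq:rep} has $L^2$ norm at most
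\[
Ce^{-\ell/2}\sqrt{(h/\alpha)(1+hH^{\varepsilon_k})}.
\]
Summing over $\ell$ proves the theorem.
\end{proof}

\begin{remark}\label{rem:iid}
Assume \eqref{eq:burn}. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$,
\begin{equation}\label{eq:cs}
c_s\ge e^{-4}h\qquad(t-n<s\le t).
\end{equation}
Take $W=\mathbb R$, $A=\alpha$ and independent signs $Y_s$. Khintchine's inequality then shows that $\LL_k^-\ge c$ for every $k$. Together with Theorem~\ref{thm:up} for $k\to\infty$, this confirms that $\alpha^{-1}t^{-\theta}$ is the i.i.d.\ order.
\end{remark}

\section{Construction of stationary $k$-wise independent sequences}\label{sec:con}
In the following problems, gradient descent injects positive mass and averages it over pairs of coordinates. Dependence among the samples will keep this mass on few coordinates, which makes its norm large. We assume \eqref{eq:burn} throughout this section.

\subsection{Samples and losses}
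Fix a rational $\mu\in(0,1)$ and integers $R,N$ with $\mu R\in\mathbb N$. There are $R$ left \emph{sites} and $R$ right sites. A \emph{pattern} consists of a uniformly random matching $M$ of $\mu R$ left--right pairs and an independent fair coin, which gives the pattern its type, \emph{edge} or \emph{mark}. A sample $z$ is a pattern with the following \emph{decorations}.
\begin{itemize}
\item For edge type, each pair $(v,v')\in M$ carries a permutation $\pi_{vv'}$ of $[N]=\{1,\dots,N\}$.
\item For mark type, each left site $v$ covered by $M$ carries a point $y_v\in[N]$.
\end{itemize}
Let $\rho$ be the law under which, given the pattern, the decorations are independent and uniform.

The space $W$ has an orthonormal basis $e_{v,y}$, indexed by the sites $v$ and by $y\in[N]$. For edge type, let $b(z)=0$, and let $T(z)$ be the orthogonal projection that averages coordinates $(v,y)$ and $(v',\pi_{vv'}y)$ for all $(v,v')\in M$ and $y\in[N]$. It leaves the other coordinates unchanged. For mark type, let $T(z)=I$ and $b(z)=(\mu R)^{-1/2}\sum_ve_{v,y_v}$. Let $\bar b(z)$ be the conditional mean of $b(z)$ given the pattern, and define
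\[
A(z)=I-(1-\alpha)T(z),\qquad B(z)=b(z)-\bar b(z).
\]
Then $\|\bar b\|\le N^{-1/2}$, $\|B\|\le1$ and $w^\star=0$, so Assumptions~\ref{A1} and~\ref{A2} hold. The matrix $I-a_s$ is symmetric and stochastic. It moves a particle to the paired coordinate, if there is one, with probability
\[
p_s=\frac{(1-\alpha)\gamma_s}{2(1-\alpha\gamma_s)}\in\Big[\frac{\gamma_s}4,\frac{\gamma_s}2\Big].
\]

\subsection{Plans}
Draw independent patterns, with matchings $M_s$, at times $s=1,\dots,n$. The pairs in the patterns of edge type form the \emph{base graph}, a multigraph on the sites in which each edge is labelled by its time. A \emph{mark} is a pair $(s,v)$ such that pattern $s$ has mark type and covers the left site $v$.

\begin{definition}
A \emph{plan} assigns to each sequence of patterns a finite graph $\Gamma$ with the following structure. Each vertex lies over a site. Each edge lies over a base edge and inherits its time, and the edges over one base edge form a matching. Some of the marks $(s,v)$ are \emph{placed}, each at a vertex over $v$.

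The plan is \emph{$k$-admissible} if, for every set $J$ of at most $k$ times, the edges of $\Gamma$ with times in $J$ form a forest, and each component of this forest carries at most one placed mark with time in $J$.
\end{definition}

Fix $i\le n$ and identify the times $1,\dots,i$ with the steps $t-i+1,\dots,t$ of the algorithm. Each mark $(s,v)$ releases a particle at $v$. At each later time, the particle crosses the base edge at its site, if there is one, with the probability $p_l$ of the corresponding step $l$. We follow this motion in $\Gamma$, starting where the mark is placed. The particle is \emph{lost} if its mark is not placed, or if $\Gamma$ has no edge for a crossing that it makes. The expected number of particles released at each time is $\mu R/2$.

\begin{proposition}\label{prop:plan}
Consider a $k$-admissible plan and sets $G_1,\dots,G_n$ of at most $2Rm$ vertices of $\Gamma$ each, which may depend on the patterns. Suppose that, for all $s\le i\le n$, the expected number of particles released at time $s$ that are not lost and lie in $G_i$ after time $i$ is at least $\mu R/4$. Then
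\[
\LL_k^-\ge c\,\frac{\mu n}{m}.
\]
\end{proposition}

\begin{proof}
All parameters except $N$ stay fixed, and $N\to\infty$. Given the patterns, choose uniformly a labelling $g$ of the vertices of $\Gamma$ by $[N]$ that is injective over each site. Then choose the decorations uniformly among those \emph{consistent} with $g$. This means that the permutations respect the labels along every edge of $\Gamma$, and that the point of every placed mark is the label of its vertex. Let $\nu$ be the resulting law of the $n$ samples.

\emph{Approximate independence.} Fix the patterns and a set $J$ of at most $k$ times. Under our construction, the pair formed by $g$ and the decorations at times in $J$ is uniform among consistent pairs in which $g$ is injective over each site.

Now drop the injectivity requirement. By admissibility, every choice of these decorations has exactly $N^{f_0}$ consistent labellings, where $f_0$ counts the components without a mark. Thus a uniform consistent pair has uniform decorations. The proportion of consistent pairs that satisfy injectivity is
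\[
\frac{\prod_v(N)_{n_v}}{N^{f}\prod_e(N)_{n_e}}.
\]
Here $(N)_r$ is a falling factorial, $f$ counts all components, $n_v$ counts the vertices over $v$, and $n_e$ counts the edges over a base edge $e$ with time in $J$. In a forest, $\sum_vn_v=f+\sum_en_e$, so the proportion tends to $1$. Hence the $J$-marginal of $\nu$ is within $o(1)$ of $\rho^{\otimes J}$ in total variation. By Lemma~\ref{lem:exact}, there is an exactly $k$-wise independent law $\nu'$ with marginals $\rho$ and $d_{\mathrm{TV}}(\nu,\nu')=o(1)$.

\emph{Stationarity.} Concatenate independent blocks of law $\nu'$, inserting after each block, with probability $\frac12$, one independent sample from $\rho$. Start this renewal structure in equilibrium. The sequence is strictly stationary. Given the block positions, it is $k$-wise independent with marginals $\rho$, so the same holds unconditionally. For each $i\le n$, step $t$ is position $i$ of a block with probability $1/(n+\frac12)$.

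\emph{The error.} Replacing $Y_s$ by $b(z_s)$ changes \eqref{eq:rep} by at most $tN^{-1/2}$. All vectors and matrices then have nonnegative entries, so discarding the terms before the current block can only decrease the norm. The remaining norm is at most $n$. We may therefore replace $\nu'$ by $\nu$ at a cost of $o(1)$ in its expectation.

By \eqref{eq:cs}, each particle carries mass at least $e^{-4}h(\mu R)^{-1/2}$. If $t$ is position $i$, the expected mass on the coordinates assigned to $G_i$ by $g$ is at least $e^{-4}hi\sqrt{\mu R}/4$. The Cauchy--Schwarz inequality and an average over $i$ give
\[
\E[\Es(t+1)]\ge\frac{e^{-4}hn}{8}\sqrt{\frac{\mu}{2m}}-o(1).
\]
The claim follows because $\alpha hn\ge\frac12$.
\end{proof}

Call a base edge \emph{exceptional} if it lies on a cycle that uses at most $k$ distinct times; two parallel edges count as a cycle. Our plans will have no edges over exceptional edges. A self-avoiding path in $\Gamma$ projects to a non-backtracking walk in the base graph. If it uses at most $k$ times, this projection lies in a forest and is again self-avoiding. For the same reason, the forest condition in the definition of admissibility will hold automatically.

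\begin{lemma}\label{lem:cycles}
Fix $n$, $k$ and $\mu<1/k$. The probability that a given site starts a self-avoiding base path of length $\ell$ using at most $k$ times is at most $n^k(k\mu)^\ell$. As $R\to\infty$, the expected number of particles that cross an exceptional edge is $o(R)$.
\end{lemma}

\begin{proof}
There are at most $n^kk^\ell$ possible sequences of times. Fix one and expose the path edge by edge. If $r$ edges of $M_s$ have been exposed, a site outside them is covered by $M_s$ with probability $(\mu R-r)/(R-r)\le\mu$. This proves the first claim.

For fixed $\ell$, a given site lies on a cycle of length at most $\ell$ with probability $O(1/R)$, since the last edge must hit a prescribed site. A site on a longer cycle with at most $k$ times starts a path as in the first claim. Letting $R\to\infty$ and then $\ell\to\infty$, we see that the expected number of exceptional edges is $o(R)$. Given the patterns, particles move between sites by doubly stochastic matrices. Hence, for each release time, the expected number of particles at any site stays at most $1$. The second claim follows.
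\end{proof}

\section{Lower bounds on the sampling error}\label{sec:low}
\subsection{Three-wise independent sequences}
The first plan reflects a line about a moving point, which drags the mass along.

\begin{theorem}\label{thm:three}
Let $\theta\in[0,1)$ and $k\in\{2,3\}$. Under \eqref{eq:burn},
\[
c\alpha^{-1/2}\le\LL_k^-\le\LL_k\le C\alpha^{-1/2}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:up}. For the lower bound, take $k=3$ and $\mu=\frac14$. The vertices over $v$ are the pairs $(v,x)$ with $x\in\{-n,\dots,2n\}$. Over each non-exceptional edge $vv'$ of time $s$, join $(v,x)$ to $(v',2s-x)$ whenever $|x-s|\le n$. Place the mark $(s,v)$ at the vertex $(v,s)$.

Distinct marks are at distinct vertices. Suppose that two of them are joined by a path which, together with the marks, uses at most three times. Both marks lie over left sites, so the path has even length $2r>0$. Consecutive edges have different times, and edge times are not mark times. Thus the path alternates between two times $u\ne u'$, and the marks have a common time. But the path changes $x$ by $2r(u'-u)\ne0$, a contradiction. The plan is therefore $3$-admissible.

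Follow a particle as though no edge were exceptional. Let $D_l=l-x_l$, where $x_l$ is its coordinate after time $l$. At its release $D=0$, and afterwards $D_l=\pm(D_{l-1}+1)$. In particular, $|D_l|\le n$. Given the past, the minus sign has probability $\mu p_s/2\in[h/32,\frac12]$, where $s$ is the corresponding step. Induction gives $0\le\E D_l\le16/h-1$. Since $D_l^2=D_{l-1}^2+2D_{l-1}+1$, it follows that $\E D_l^2\le32n/h$.

Let $G_i=\{(v,x):|x-i|\le12\sqrt{n/h}\}$. By Chebyshev's inequality, the particle is in $G_i$ after time $i$ with probability at least $\frac34$. By Lemma~\ref{lem:cycles}, Proposition~\ref{prop:plan} applies for large $R$ with $m=25\sqrt{n/h}$. It gives $\LL_3^-\ge c\sqrt{nh}\ge c\alpha^{-1/2}$.
\end{proof}

\subsection{Sequences with an arbitrary degree of independence}
To hide the reflection from more samples, we move it to the outermost teeth of an iterated comb. Fix $j\ge2$. Let $F$ be the set of integer tuples $d=(d_1,\dots,d_i)$ with $1\le i\le j$ and $d_2,\dots,d_{i-1}\ne0$. We call $i$ the \emph{level} of $d$, and put $o=(0)$. Let $\Sh$ be the bijection of $F$ that adds $1$ to the last entry. Define an involution of $F$ by
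\[
\iota d=\begin{cases}
(d_1,\dots,d_{i-1}),&\text{if } i\ge2\text{ and }d_i=0,\\
-d,&\text{if } i=j\text{ and }d_j\ne0,\\
(d_1,\dots,d_i,0),&\text{otherwise}.
\end{cases}
\]
We say that $\iota$ \emph{deletes}, \emph{reflects} or \emph{appends}, respectively.

\begin{lemma}\label{lem:words}
Let $\Lambda\subset F$ be finite, and let $\ell$ be even. Consider the nonzero integers $r_0,\dots,r_\ell$ for which
\begin{equation}\label{eq:word}
\Sh^{r_\ell}\iota\,\Sh^{r_{\ell-1}}\cdots\iota\,\Sh^{r_0}o=o
\end{equation}
and every $\iota$ is applied to a point of $\Lambda$. Such sequences exist only if $q=\ell-2j+1\ge1$, and there are at most $|\Lambda|^{q+1}$ of them.
\end{lemma}

\begin{proof}
Since the exponents are nonzero, we have $\ell>0$, and an application of $\iota$ that appends cannot be followed by one that deletes. Hence the first $j-1$ applications append and the next reflects. The same argument for the inverse word shows that the last $j-1$ applications delete. Thus $\ell\ge2j-1$, and $q\ge1$ by parity.

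The tuple $(r_0,\dots,r_{j-1})$ belongs to $\Lambda$. Each of the next $q$ exponents has at most $|\Lambda|$ possible values. Each of the last $j$ exponents is determined, because it must bring the last entry to zero.
\end{proof}

\begin{theorem}\label{thm:low}
Let $\theta\in[0,\frac12)$ and $k\ge2$. Suppose that \eqref{eq:burn} holds and that $\alpha\ge t^{\theta-1/2}$. Then
\[
\LL_k^-\ge(Ck)^{-k}\big(1+t^{-\theta}H^{\varepsilon_k/3}\big).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:three} and monotonicity in $k$, it suffices to treat $k=2j+1$ with $j\ge2$. Put
\[
U=\lceil n^{1/3}\rceil,\quad\mu=\frac1{20k^2U^2},\quad p=\frac{p_t}2,\quad\lambda=(U/p)^{2^{-j}},\quad K=j(241j)^j.
\]
Since $h/8\le p\le h/4$, we have $U/p\ge H^{1/3}$ and $p\lambda\ge hH^{\varepsilon_k/3}/8$. Also $k^2K\le(Ck)^k$. In view of Remark~\ref{rem:iid}, it is enough to prove
\begin{equation}\label{eq:goal}
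\LL_k^-\ge\frac{c\,p\lambda}{k^2K},
\end{equation}
and we may assume that $p\lambda>K$. Let $\Lambda$ be the $\iota$-invariant set of Lemma~\ref{lem:comb}. It satisfies $240\le|\Lambda|\le KU/(p\lambda)\le U$. In particular, $U/n\le\frac1{10}$.

\emph{The plan.} Give each site $v$ a clock $\tau_v(s)$, the number of $l\le s$ for which $M_l$ covers $v$. Patterns of both types are counted. The vertices over $v$ are the pairs $(v,x)$ with $x\in\bigcup_{r=0}^n\Sh^{-r}\Lambda$. We call $\Sh^{\tau_v(s)}x$ the \emph{moving coordinate} of $(v,x)$ at time $s$.

Over each non-exceptional edge $vv'$ of time $s$, and for each $d\in\Lambda$, join the vertex over $v$ with moving coordinate $d$ at time $s$ to the vertex over $v'$ with moving coordinate $\iota d$. Provisionally place each mark $(s,v)$ at the vertex with moving coordinate $o$ at time $s$. Distinct marks receive distinct vertices, since each mark advances the clock of its site.

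Call a mark \emph{bad} if it is joined to another mark by a path which, together with the two marks, uses at most $k$ times. Leaving all bad marks unplaced gives a $k$-admissible plan.

\emph{Few marks are bad.} Condition on $(s,v)$ being a mark. If it is bad, there is a witnessing path that projects to a self-avoiding base path $v=v_0,\dots,v_\ell$, with $\ell$ even. Let $u_1,\dots,u_\ell$ be the times of its edges. Let $u_0=s$, and let $u_{\ell+1}$ be the time of the other mark. Consecutive times differ, so the integers
\[
r_i=\tau_{v_i}(u_{i+1})-\tau_{v_i}(u_i),\qquad0\le i\le\ell,
\]
are nonzero. They satisfy the conditions of Lemma~\ref{lem:words}. Among $u_1,\dots,u_{\ell+1}$, at least $\ell+2-k=q$ terms repeat an earlier time.

Fix the exponents and $q$ positions at which a repetition is to occur. There are $\binom{\ell+1}{q}=\binom{2j+q}{q}\le k^q$ choices of positions. The exponents determine an exploration. On reaching $v_i$, reveal the times at which it is covered, read off $u_{i+1}$ from $r_i$, and reveal its partner at that time. Abandon the exploration if a required time does not exist, if a site recurs, or if the times $u_0,u_1,\dots$ take more than $k$ values.

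For $u_{i+1}$ to be a repetition, $v_i$ must be covered at one of at most $k$ earlier times $u\ne u_i$. The matchings are independent, and the information revealed about $M_u$ concerns only $v_0,\dots,v_{i-1}$. By symmetry among the other sites on the same side, $M_u$ covers $v_i$ with conditional probability at most $\mu R/(R-\ell)$. Hence the $q$ repetitions have probability at most $(k\mu)^q+o(1)$ as $R\to\infty$.

By Lemma~\ref{lem:cycles}, the contribution of paths longer than $\ell_0$ tends to zero as $\ell_0\to\infty$, uniformly in $R$. Together with Lemma~\ref{lem:words}, this gives
\[
\limsup_{R\to\infty}\mathbb P\big((s,v)\text{ is bad}\mid(s,v)\text{ is a mark}\big)
\le\sum_{q\ge1}U(k^2\mu U)^q\le\frac1{10}.
\]

\emph{Most particles stay in $\Lambda$.} Follow a particle as though its mark were placed and the rule $d\mapsto\iota d$ were available for every base edge and every $d\in F$. Its moving coordinate starts at $o$. At each time, given the past, its site is covered with probability $\mu$. If this happens at step $l$ of the algorithm, the moving coordinate changes from $d$ to $\iota\Sh d$ with probability $p_l/2$, and to $\Sh d$ otherwise.

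The probability of more than $U$ such moves is at most $\mu n/U\le\frac1{10}$. The hypothesis on $\alpha$ gives $n^2\le t$, and hence
\[
|p_l/2-p|\le\tfrac12(\gamma_l-h)\le n/t\le1/n\qquad(t-n<l\le t).
\]
Thus the first $U$ moves can be coupled with the chain of Lemma~\ref{lem:comb}, with failure probability at most $U/n\le\frac1{10}$. That chain leaves $\Lambda$ within $U$ steps with probability at most $\frac1{10}$. Since $\iota\Lambda=\Lambda$, a trajectory that stays in $\Lambda$ and crosses no exceptional edge uses only edges of $\Gamma$.

Adding these three probabilities, the probability of a bad mark, and the $o(1)$ from Lemma~\ref{lem:cycles} gives less than $\frac12$ for large $R$. Let $G_i$ consist of the vertices whose moving coordinate at time $i$ lies in $\Lambda$. Proposition~\ref{prop:plan} applies with $m=|\Lambda|\le KU/(p\lambda)$. Since $\mu n\ge U/(160k^2)$, we obtain \eqref{eq:goal}.
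\end{proof}

\begin{remark}
In these examples $W$ has finite dimension and $Z$ is finite, although both are large and depend on $(k,\theta,\alpha,t)$. Each sequence is a function of a finite, irreducible and aperiodic stationary Markov chain. Its state records the current block, including the optional extra sample, and the position in it. That chain is exponentially $\phi$-mixing. Thus, even for Markov chains, the mixing coefficients of the chain cannot in general be replaced by the two-point coefficients of the observed losses.
\end{remark}

\section{Learning rates based on the degree of independence}\label{sec:rates}
For $\theta\in(0,1)$, let $k^\star(\theta)$ be the least $k\ge2$ for which $\LL_k$ is bounded over all $(\alpha,t)$ satisfying \eqref{eq:burn}.

\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\theta=0$, let $t\ge\alpha^{-2}$ satisfy \eqref{eq:burn}, and put $\ell=\log_2(1/\alpha)$. If $k\ge2\log_2\ell$, then $\LL_k\le C$. If $k\le2\log_2\ell-3\log_2\log_2\ell$, then $\LL_k\to\infty$ as $\alpha\to0$.
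\item For every $\theta\in(0,1)$, we have $|k^\star(\theta)-2\log_2(1/\theta)|\le6$. For $\theta\in[\frac13,1)$, we have $k^\star(\theta)=4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $H=2^\ell$. In the first case $\varepsilon_k\ell\le2$, and Theorem~\ref{thm:up} applies. In the second case, Theorem~\ref{thm:low} gives
\[
\log_2\LL_k\ge\tfrac13(\log_2\ell)^{3/2}-k\log_2(Ck)\longrightarrow\infty.
\]

(ii) Under \eqref{eq:burn} we have $H\le t^{1+\theta}$. By Theorem~\ref{thm:up}, $\LL_k$ is bounded once $\varepsilon_k(1+\theta)\le\theta$. Hence
\[
k^\star(\theta)\le2\lceil\log_2(1+1/\theta)\rceil\le2\log_2(1/\theta)+4.
\]
The middle expression is $4$ for $\theta\in[\frac13,1)$, and Theorem~\ref{thm:three} shows that $k^\star(\theta)\ge4$ for every $\theta$. For $\theta<\frac12$, take $\alpha=t^{\theta-1/2}$ and let $t\to\infty$. Then $H\ge\sqrt t$, and Theorem~\ref{thm:low} shows that $\LL_k$ is unbounded whenever $\varepsilon_k>6\theta$. Therefore $k^\star(\theta)\ge2\log_2(1/\theta)-2\log_26$.
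\end{proof}

We now return to the bound \eqref{eq:RS}. Recall that $\eta=\sigma=1$.

\begin{theorem}\label{thm:mix}
Let $\theta\in(\frac12,1)$.
\begin{enumerate}[(i)]
\item If $\theta>\frac35$, there is a constant $C_\theta'$ such that, under Assumptions~\ref{A1} and~\ref{A2}, every strictly stationary sequence satisfies
\[
\E\big[\Es^2(t+1)\big]\le C_\theta'\,\alpha^{-\theta/(1-\theta)}\,t^{-\theta}\Big(1+4\sum_{i=1}^t\beta_i\Big)\qquad(t\in\mathbb N).
\]
\item If $\theta<\frac35$, there is no constant $C_\theta$ for which \eqref{eq:RS}, with $D=0$, holds for all $\alpha,t,\delta$, all losses satisfying Assumptions~\ref{A1} and~\ref{A2}, and all strictly stationary three-wise independent sequences.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $\Delta=1+4\sum_{i\le t}\beta_i$. For $r\ne s$ we have $|\E\langle Y_r,Y_s\rangle|\le2\beta_{|r-s|}$. Thus Proposition~\ref{prop:two} applies to $\xi_s=c_sY_s$ with $v_s=\Delta c_s^2$, on any interval of indices.

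The estimates \eqref{eq:epoch} do not use \eqref{eq:burn}. They show that the part of \eqref{eq:rep} with $s>t/2$ has mean square at most $C\Delta\alpha^{-3/2}t^{-\theta}$. This suffices for that part, since $\theta/(1-\theta)>\frac32$.

Divide the indices $s\le t/2$ into dyadic intervals $[T,2T)$. On each of them, $a_s\le T^{-\theta}I$ and $\sum c_s^2\le T^{1-2\theta}e^{-\alpha t^{1-\theta}}$. Its contribution therefore has $L^2$ norm at most
\[
3\sqrt\Delta\;T^{(3-5\theta)/4}e^{-\alpha t^{1-\theta}/2}.
\]
These bounds are summable over $T=1,2,4,\dots$. Finally, $e^{-x}x^{\theta/(1-\theta)}$ is bounded on $(0,\infty)$. Taking $x=\alpha t^{1-\theta}$ gives the claim.

(ii) If \eqref{eq:RS} held for all $\delta$, integrating its square root over $\delta$ would give $\LL_3^-\le4C_\theta\alpha^{1-\theta/(1-\theta)}$. Since $\theta/(1-\theta)<\frac32$, this contradicts Theorem~\ref{thm:three} for small $\alpha$ and large $t$.
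\end{proof}

\begin{remark}
The proof of \cite[Theorem 3.5]{RS} replaces the random operator products in the cross terms of $\Es^2$ by scalar bounds on their norms. That step is pathwise and would imply $\LL_2\le C$, so Theorem~\ref{thm:three} shows that it is not valid in general. Our sequences are not first-order Markov chains, and they do not refute the statement of that theorem. For $\theta>\frac35$, Theorem~\ref{thm:mix} and Markov's inequality prove \eqref{eq:RS}, with a different constant.
\end{remark}

\section{Conclusion}
The joint laws of a fixed number of samples do not guarantee the i.i.d.\ error of gradient descent with step size $1/\eta$. The possible loss is a power of the condition number with exponent of order $2^{-k/2}$, so a doubly logarithmic degree of independence is necessary and sufficient. With step sizes of order $t^{-\theta}$, a finite degree is enough, and we have located it up to an additive constant.

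Three questions remain open. For $k\ge4$, our upper and lower exponents differ by a factor of $3$. Theorem~\ref{thm:mix} leaves out the value $\theta=\frac35$. Finally, our proofs do not determine how large the dimension must be for the lower bounds to hold.

\appendix
\section{Some auxiliary results}\label{app}
The first lemma is a qualitative form, for growing alphabets, of a theorem of Alon \emph{et al.}\ \cite{AGM}. The duality in its proof is standard in the study of limited independence; see \cite{Baz}.

\begin{lemma}\label{lem:exact}
Fix $n$ and $k$. Let $\rho_N$ be a probability measure with full support on a finite set $Z_N$, and let $\nu_N$ be a law on $Z_N^n$. Suppose that, for every $J$ with $|J|\le k$, the total variation distance between the $J$-marginal of $\nu_N$ and $\rho_N^{\otimes J}$ tends to $0$. Then there are $k$-wise independent laws $\nu_N'$ with marginals $\rho_N$ such that $d_{\mathrm{TV}}(\nu_N,\nu_N')\to0$.
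\end{lemma}

\begin{proof}
Let $\mathcal K_N$ be the polytope of $k$-wise independent laws with marginals $\rho_N$, and let $\Delta_N$ be its distance from $\nu_N$. Write $\E_0$ for expectation under $\rho_N^{\otimes n}$. By the minimax theorem, some $f:Z_N^n\to[0,1]$ satisfies
\[
\Delta_N=\E_{\nu_N}f-\max_{\nu'\in\mathcal K_N}\E_{\nu'}f.
\]
By linear programming duality, the maximum equals $\E_0q$ for some $q\ge f$ that is a sum of functions of at most $k$ coordinates. Hence $q\ge0$, $\E_0q\le1$, and
\[
\Delta_N\le\E_{\nu_N}\min\{q,1\}-\E_0q.
\]
Take the Hoeffding decomposition $q=\sum_{|J|\le k}q_J$, where
\[
q_J=\sum_{J'\subset J}(-1)^{|J\setminus J'|}\E_0[q\mid z_{J'}].
\]
Then $\E_0|q_J|\le2^k$. Since $q_J$ depends only on $z_J$, its laws under $\rho_N^{\otimes n}$ and $\nu_N$ are at distance $o(1)$. The vector $(q_J)_J$, which has fixed dimension, is therefore tight under both measures.

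Pass to a subsequence on which $\Delta_N$ tends to its upper limit and these two vectors converge in law, to $(\zeta_J)$ and $(\zeta'_J)$ respectively. For each $J$, the variables $\zeta_J$ and $\zeta_J'$ have the same law, and they are integrable by Fatou's lemma. Applying Fatou's lemma also to $q\ge0$, we obtain
\[
\limsup_N\Delta_N\le\E\min\Big\{\sum_J\zeta'_J,1\Big\}-\E\sum_J\zeta_J\le\sum_J(\E\zeta_J'-\E\zeta_J)=0.\qedhere
\]
\end{proof}

The second lemma concerns the comb $(F,o,\Sh,\iota)$ of Section~\ref{sec:low}. We set $d_i=0$ when the level of $d$ is below $i$.

\begin{lemma}\label{lem:comb}
Let $p\in(0,\frac12]$ and $U\in\mathbb N$, and suppose that $\lambda=(U/p)^{2^{-j}}\ge1/p$. Put
\[
\Lambda=\big\{d\in F:|d_i|\le120j\,\lambda^{2^{i-1}}\text{ for }1\le i\le j\big\}.
\]
Then $\iota\Lambda=\Lambda$ and $|\Lambda|\le j(241j)^jU/(p\lambda)$. Consider the chain that starts at $o$ and moves from $d$ to $\iota\Sh d$ with probability $p$, and to $\Sh d$ otherwise. It stays in $\Lambda$ for $U$ steps with probability at least $\frac9{10}$.
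\end{lemma}

\begin{proof}
The map $\iota$ preserves every $|d_i|$, and $\prod_i\lambda^{2^{i-1}}=U/(p\lambda)$. This proves the first two claims.

Stop the chain when it leaves $\Lambda$ or has made $U$ steps, and let $d^*$ be its final state. Let $N_i$ be the expected number of steps that start at level $i$. Let $N_i^0$ and $N_i^-$ be the expected numbers of these steps that start with $d_i=0$ and $d_i=-1$, respectively.

\emph{A corrector.} Fix $i$ and an odd function $\varphi$ on $\mathbb Z$. Put $b=p/(2-p)$, and let $\varsigma(x)=1$ for $x\ge0$ and $\varsigma(x)=-1$ for $x<0$. Define
\[
\chi_\varphi(d)=\begin{cases}
0,&\text{at levels below }i,\\
\varphi(d_i),&\text{at level }i,\\
-b\,\varsigma(d_{i+1})\varphi(d_i),&\text{at levels above }i.
\end{cases}
\]
A step from a level below $i$ leaves $\chi_\varphi$ equal to zero. A step from a level above $i$ leaves it unchanged, unless the level is $i+1$ and $d_{i+1}=-1$. Here we use that a reflection changes the sign of both factors. In the excepted case, the value $b\varphi(d_i)$ is replaced by one with mean $(p-(1-p)b)\varphi(d_i)=b\varphi(d_i)$. Thus $\chi_\varphi$ has zero drift outside level $i$.

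At level $i$, its drift is
\[
(1-q)\varphi(d_i+1)-\varphi(d_i),
\]
where $q=p(1+b)$ if $i<j$, and $q=2p$ if $i=j$. In both cases $p\le q\le2p\le1$. Note also that $|d_i|$ changes only in steps from level $i$, when it becomes $|d_i+1|$.

First take $\varphi(x)=x$. The function $d_i^2+(2/q)\chi_\varphi$ has drift $(2-q)/q\le2/p$ at level $i$, and zero drift elsewhere. Optional stopping gives $\E|d_i^*|^2\le2N_i/p+(2/p)\E|d_i^*|$, and therefore
\begin{equation}\label{eq:c1}
\E|d_i^*|\le\sqrt{2N_i/p}+2/p.
\end{equation}
Next take $\varphi=\operatorname{sign}$, with $\varphi(0)=0$. At level $i$, the function $q|d_i|+\chi_\varphi$ has drift $1$ if $d_i=0$ and drift $1-q\ge0$ if $d_i=-1$. Its drift is zero in all other states. Hence
\begin{equation}\label{eq:c2}
N_i^0\le2p\,\E|d_i^*|+1.
\end{equation}

\emph{Flow between levels.} The quantity $|d_i|$ starts at zero. It leaves zero only in the steps counted by $N_i^0$, and it returns to zero in each step counted by $N_i^-$. Therefore $N_i^-\le N_i^0$, and so $N_i^-\le N_i/2$.

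For $i\ge2$, the number of passages from level $i-1$ to level $i$ exceeds the number of reverse passages by at most one. Taking expectations gives
\[
p(N_{i-1}-N_{i-1}^-)\le1+pN_i^-.
\]
Together with \eqref{eq:c1} and \eqref{eq:c2}, this yields
\[
N_{i-1}\le2/p+2N_i^0\le7/p+6\sqrt{pN_i}.
\]
We have $N_j\le U=p\lambda^{2^j}$ and $1/p\le p\lambda^2$. Downward induction now gives $N_i\le49p\lambda^{2^i}$ for $1\le i\le j$. By \eqref{eq:c1}, $\E|d_i^*|\le12\lambda^{2^{i-1}}$. Markov's inequality and a union bound over $i$ show that $\mathbb P(d^*\notin\Lambda)\le\frac1{10}$.
\end{proof}

\end{document}
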